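# The Optimal Exponent of the Condition Number in Power Penalty Error Bounds for Z-Transformations over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a linear complementarity problem over a symmetric cone, defined by a vector $q$ and a strongly monotone Z-transformation with condition number $\kappa$. For $k\ge1$, a known argument bounds the error of the power penalty method with parameter $\mu$ and power $1/k$ by $(1+\kappa)\|q\|_{k+1}^k/\mu^k$. We determine, up to logarithmic factors, how far the power of $\kappa$ can be lowered. If the constant may depend polynomially on the rank of the cone, the optimal exponent is $3/4$. If the constant must be independent of the rank, the optimal exponent is $3/4$ for $k=1$ and $1$ for every $k>1$. On the nonnegative orthant it is $1/2$.

**Key words:** *symmetric cone, linear complementarity problem, power penalty method, Z-transformation, condition number, lower bound*

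**Mathematics Subject Classification:** *17C20, 65K10, 90C33*

## 1 Introduction

This paper concerns the accuracy of the power penalty method for the symmetric cone linear complementarity problem (SCLCP, see Section 2), which covers complementarity problems over orthants, second-order cones and semidefinite cones. The method replaces the problem by a nonlinear equation with a parameter $\mu$ and a power $1/k$. Its attraction is that the error decays like $\mu^{-k}$.

Wang and Yang [13] proved this rate on the orthant, and Huang and Wang [9] treated nonlinear problems. For second-order cones, including smoothed variants, see [7, 8, 10]. The closest work is that of Zhai, Li, Meng, Kong and Tao [14], who obtained the rate for strongly monotone Z-transformations on simple Euclidean Jordan algebras. For $k\ge1$, the proof of their Theorem 3.9 gives

$$\|x^*-x_\mu\|_2\le(1+\kappa)\,\frac{\|q\|_{k+1}^k}{\mu^k},\tag{1.1}$$

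where $\kappa$ is the norm of the transformation divided by its modulus of strong monotonicity. The powers of $\mu$ and $q$ are sharp already in dimension one, so only the factor $1+\kappa$ can be improved. We know of no earlier bound of smaller order in $\kappa$ on general symmetric cones.

On the orthant, a short lattice argument replaces this factor by $4\sqrt\kappa$ (Example 3.2), and one might expect the same on every symmetric cone. We show that this fails for matrices of order $14$, and we find the correct exponent for strongly monotone Z-transformations and $k\ge1$. In rank $r$, the factor in (1.1) can be replaced by

$$O\big(r^{(k-1)/(4k+4)}\,\kappa^{3/4}\log^{5/2}(2\kappa)\big)$$

(Theorem 3.6). Semidefinite examples of order $O(\log^2\kappa)$ attain $\kappa^{3/4}$ up to a power of $\log\kappa$. For each $k>1$, examples of order polynomial in $\kappa$ attain (1.1) up to a constant depending on $k$ (Theorem 3.11).

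## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$, not necessarily simple, with identity $e$, cone of squares $K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $x\preceq y$ when $y-x\in K$. The elements $x^+$, $x^-$, $|x|$ and powers are defined through the spectral decomposition, with $x=x^+-x^-$.

The $\ell_p$-norm of the eigenvalues of $x$ is denoted by $\|x\|_p$, and $\|x\|:=\|x\|_2$. These norms satisfy Hölder's inequality [12]. The algebra of real symmetric matrices of order $r$ is $\mathcal S^r$, and $\|\cdot\|_{\rm op}$ is the spectral norm of a matrix.

Put $L_xv=x\circ v$ and $U_x=2L_x^2-L_{x^2}$. We use the following standard facts [5].

**(J1)** $U_x$ is self-adjoint and maps $K$ into $K$. If $x\in K$, then $U_x=U_{x^{1/2}}^2$.

**(J2)** If $c$ is a primitive idempotent, then $\|c\|=1$, the eigenvalues of $L_c$ lie in $\{0,\frac12,1\}$, and
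$$U_{e+sc}\,v=v+2s\,c\circ v+s^2\langle c,v\rangle c\qquad(s\in\mathbb R).$$

**(J3)** If also $x\in K$ and $\langle c,x\rangle=0$, then $c\circ x=0$ and $L_cL_x=L_xL_c$.

**(J4)** In the complexification of $\mathcal V$, every element of $\mathcal V+i\operatorname{int}K$ is invertible, and $(U_xv)^{-1}=U_{x^{-1}}v^{-1}$ for invertible $x$ and $v$.

### 2.2 The penalized equation

Given a linear transformation $M$ on $\mathcal V$ and $q\in\mathcal V$, the SCLCP asks for $x^*$ with

$$x^*\in K,\qquad y^*:=Mx^*+q\in K,\qquad\langle x^*,y^*\rangle=0.\tag{2.1}$$

For $\mu>0$, the penalized equation is

$$Mx_\mu+q=\mu\,(x_\mu^-)^{1/k}.\tag{2.2}$$

The transformation $M$ is *strongly monotone* if $a_0:=\min_{\|x\|=1}\langle x,Mx\rangle>0$. Its *condition number* is then $\kappa(M):=\|M\|/a_0$, and (2.1) and (2.2) have unique solutions. The proof in [14, Theorem 3.5] applies, because the penalty term is monotone on each simple factor.

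We call $M$ a *Z-transformation* if $\langle Mx,y\rangle\le0$ whenever $x,y\in K$ and $\langle x,y\rangle=0$. This is equivalent to $\exp(-tM)K\subseteq K$ for all $t\ge0$ [6, 11]. The adjoint $M^\top$ and the symmetric part $M_s:=(M+M^\top)/2$ are then Z-transformations too.

The best constant in the error bound for $M$ is

$$\Gamma_k(M):=\sup_{q\ne0,\ \mu>0}\frac{\mu^k\,\|x^*-x_\mu\|}{\|q\|_{k+1}^k}.\tag{2.3}$$

Replacing $(M,q,\mu)$ by $(tM,tq,t\mu)$ leaves both solutions unchanged. Replacing it by $(M,tq,t^{1-1/k}\mu)$ multiplies both by $t$. Neither operation changes $\kappa(M)$ or the quotient in (2.3).

## 3 Main Results

Throughout this section, **$k\ge1$ and $M$ is a strongly monotone Z-transformation**.

### 3.1 The upper bound

In this subsection we normalize $\|M\|=\|q\|_{k+1}=1$ and write $\kappa=\kappa(M)$ and $m=\lceil\log_2(2\kappa)\rceil$. The norm $\|v\|_M:=\langle v,Mv\rangle^{1/2}$ satisfies

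$$\kappa^{-1/2}\|v\|\le\|v\|_M\le\|v\|,\qquad\|M_sv\|\le\|v\|_M,\qquad\big\||v|\big\|_M\le\|v\|_M.\tag{3.1}$$

The last inequality, familiar from Dirichlet forms, follows from $\langle v^+,M_sv^-\rangle\le0$. Set

$$\varepsilon=\mu^{-k},\qquad y=Mx_\mu+q,\qquad u=x_\mu^-=\varepsilon y^k.$$

The first lemma uses the test elements of [14, Lemma 3.7].

**Lemma 3.1.** *Define $\eta\ge0$ by $\eta^2=\|x^*-x_\mu\|_M^2+\langle x^*,y\rangle+\langle x_\mu^+,y^*\rangle$. Then $\eta^2=\langle u,M(x^*-x_\mu)\rangle$, and*

$$\|u\|\le\varepsilon,\qquad\eta^2\le\varepsilon,\qquad\langle u,x^*\rangle\le\varepsilon\eta^2,\qquad\max\{\|Mx^*\|,\|x^*\|_M\}\le\sqrt\kappa\,\|q\|.$$

*Proof.* The identity follows by expanding $\|x^*-x_\mu\|_M^2=\langle x^*-x_\mu^++u,\,y^*-y\rangle$. The Z-property and monotonicity give

$$\|y\|_{k+1}^{k+1}=\langle y^k,Mx_\mu^+\rangle-\varepsilon\langle y^k,My^k\rangle+\langle y^k,q\rangle\le\|y\|_{k+1}^k.$$

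Thus $\|y\|_{k+1}\le1$, and likewise $\|y^*\|_{k+1}\le1$. Hence $\|u\|\le\|u\|_{1+1/k}\le\varepsilon$ and $\eta^2\le\langle u,y^*\rangle\le\varepsilon$. Since $y^k\preceq y$, we also have $\langle u,x^*\rangle\le\varepsilon\langle y,x^*\rangle\le\varepsilon\eta^2$.

Finally, $\langle y^*,Mx^*\rangle\le0$ gives $\|Mx^*\|\le\|y^*-Mx^*\|=\|q\|$, and $\|x^*\|_M^2=-\langle x^*,q\rangle\le\sqrt\kappa\,\|x^*\|_M\|q\|$. □

In particular $\|x^*-x_\mu\|^2\le\kappa\eta^2\le\kappa\varepsilon\|x^*-x_\mu\|$. So $\Gamma_k(M)\le\kappa$, which is essentially (1.1).

**Example 3.2.** Let $K=\mathbb R^r_+$ and $w=x^*-x_\mu^+$. Then $w^+\le x^*$, $w^-\le x_\mu^+$, and $I-M$ is entrywise nonnegative. Therefore

$$\langle u,Mw^+\rangle\le\langle u,x^*\rangle\le\varepsilon^2,\qquad-\langle u,Mw^-\rangle\le-2\langle u,M_sw^-\rangle\le2\varepsilon\|w\|_M\le2\varepsilon(\eta+\varepsilon).$$

It follows that $\eta^2\le4\varepsilon^2+2\varepsilon\eta$, and so $\Gamma_k(M)\le4\sqrt\kappa$.

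This order is attained. For $M=\begin{pmatrix}1&0\\-s&s^2\end{pmatrix}$ with $0<s\le1$, we have $\kappa(M)\le4/s^2$. With $q=(1,-1)^\top$, the vector $\mu^k(x^*-x_\mu)$ tends to $(1,1/s)^\top$ as $\mu\to\infty$.

The inequalities $w^+\le x^*$ and $w^-\le x_\mu^+$ rely on the lattice order. The next two lemmas replace them. Write $u=\sum_iu_ic_i$ in a Jordan frame, and define

$$\Lambda_T(v)=\sum_iu_i\langle Tc_i,c_i\circ v\rangle,\qquad\Omega(v)=\sum_iu_i\|c_i\circ v\|.$$

By (J2), $\sum_i\|c_i\circ v\|^2\le\sum_i\langle c_i,v^2\rangle=\|v\|^2$. Hence $\Omega(v)\le\|u\|\|v\|$.

**Lemma 3.3.** *Let $T\in\{M^\top,M_s\}$ and $v\in K$. Put $\alpha=\langle u,v\rangle$ and $\beta=\|u\|\,\|T^\top v\|$. Then*

$$|\Lambda_T(v)|\le2m^2\Big(\sqrt{\alpha(\alpha+\beta)}+\kappa^{-1/2}\,\Omega(v)\Big).$$

*Proof.* For $b\in K$, the quadratic $s\mapsto\langle U_{e+sc_i}b,v\rangle$ is nonnegative. By (J2), its discriminant gives

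$$\langle b,c_i\circ v\rangle^2\le\langle c_i,b\rangle\langle c_i,v\rangle\langle b,v\rangle.$$

Take $b=\exp(-tT)c_i$ with $t\in[0,1]$. This element lies in $K$, and its norm is at most $1$ because $T$ is monotone. By the Cauchy–Schwarz inequality, the function $\psi(t)=\sum_iu_i\langle\exp(-tT)c_i,c_i\circ v\rangle$ satisfies

$$\psi(t)^2\le\alpha\,\langle u,\exp(-tT^\top)v\rangle\le\alpha(\alpha+\beta).$$

Moreover, $|\psi^{(m+1)}|\le\Omega(v)$ on $[0,1]$, and $(m+1)!\ge\sqrt\kappa$. So the Taylor polynomial of $\psi$ of degree $m$ at $0$ is bounded on $[0,1]$ by $\sqrt{\alpha(\alpha+\beta)}+\kappa^{-1/2}\Omega(v)$. Its derivative at $0$ is $-\Lambda_T(v)$.

Markov's inequality [2] states that $\max_{[0,1]}|f'|\le2m^2\max_{[0,1]}|f|$ for every polynomial $f$ of degree at most $m$. The lemma follows. □

The next lemma rests on spectral averaging, a tool from the theory of random Schrödinger operators [4].

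**Lemma 3.4.** *Let $w=x^*-x_\mu^+$, $p_s=sx^*-x_\mu^+$ and $0<\lambda\le1$. Then*

$$\frac1\lambda\int_{1-\lambda}^1\langle u,|p_s|\rangle\,ds\le2\|u\|\,\|w\|_M+\frac{2\ln\kappa}{\lambda}\langle u,x^*\rangle.$$

*Proof.* Write $x=x^*$. We first show that, for $t>0$,

$$\int_0^1U_{x^{1/2}}(p_s^2+t^2e)^{-1}\,ds\preceq\frac\pi t\,e.\tag{3.2}$$

We prove this for an arbitrary $x\in K$, so by continuity we may take $x\in\operatorname{int}K$. By (J4),

$$U_{x^{1/2}}(p_s-ite)^{-1}=(se-H)^{-1},\qquad H=U_{x^{-1/2}}x_\mu^++itx^{-1}.$$

Again by (J4), the right side is holomorphic in $s$ for $\operatorname{Im}s\le0$. It equals $e/s+O(|s|^{-2})$ at infinity, so its principal value integral over $\mathbb R$ is $i\pi e$. For real $s$, its imaginary part is $t\,U_{x^{1/2}}(p_s^2+t^2e)^{-1}\in K$. This proves (3.2).

Now fix $c=c_i$ with $u_i>0$. Put $\gamma_i=\langle c,x^*\rangle$, $\beta_i=\langle c,w^2\rangle^{1/2}$ and

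$$F(s,t)=\langle c,\,p_s^2\circ(p_s^2+t^2e)^{-1}\rangle=\langle U_{p_s}c,\,(p_s^2+t^2e)^{-1}\rangle.$$

Since $\langle c,x_\mu^+\rangle=0$, (J3) gives $U_{p_s}c=s^2U_xc$. Taking traces and comparing with $s=1$, we get $\langle c,p_s^2\rangle=s^2\beta_i^2$. Thus $0\le F\le\min\{1,\beta_i^2/t^2\}$.

Also, $U_xc=U_{x^{1/2}}b$, where $b=U_{x^{1/2}}c\in K$ has trace $\gamma_i$. Together with (3.2), these facts give

$$\int_{1-\lambda}^1F(s,t)\,ds\le\min\Big\{\lambda,\ \frac{\pi\gamma_i}t,\ \frac{\lambda\beta_i^2}{t^2}\Big\}.$$

We have $\langle c,|p_s|\rangle=\frac2\pi\int_0^\infty F(s,t)\,dt$. Splitting this integral at $\beta_i/\sqrt\kappa$ and $\beta_i\sqrt\kappa$ yields

$$\int_{1-\lambda}^1\langle c,|p_s|\rangle\,ds\le\frac{2\lambda\beta_i}{\sqrt\kappa}+2\gamma_i\ln\kappa.$$

Multiply by $u_i$, sum over $i$, and use $\sum_iu_i\beta_i\le\|u\|\|w\|\le\sqrt\kappa\,\|u\|\|w\|_M$. □

**Lemma 3.5.** *Let $w=x^*-x_\mu^+$, $\nu=\sqrt\kappa\,\|q\|$ and $0<\lambda\le1$. Then $\langle u,Mw\rangle\le35m^2W$, where*

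$$W=\|u\|\,\|w\|_M+\lambda\nu\|u\|+\frac m\lambda\langle u,x^*\rangle.$$

*Proof.* By Lemma 3.4, we can choose $s\in[1-\lambda,1]$ so that $p=p_s$ satisfies $\langle u,|p|\rangle\le2W$. Since $p=w-(1-s)x^*$, (3.1) and Lemma 3.1 give $\|u\|\,\||p|\|_M\le W$.

For $T\in\{M,M^\top,M_s\}$, put $B_T=-\sum_iu_iU_{e-c_i}Tc_i$. If $v\in K$, then $U_{e-c_i}v$ lies in $K$ and is orthogonal to $c_i$. The Z-property therefore shows that $B_T\in K$. As $B_T$ is linear in $T$, we get $0\preceq B_{M^\top}\preceq2B_{M_s}$. By (J2) with $s=-1$, every $v\in\mathcal V$ satisfies

$$\langle Tu,v\rangle=2\Lambda_T(v)-\sum_iu_i\langle Tc_i,c_i\rangle\langle c_i,v\rangle-\langle B_T,v\rangle.\tag{3.3}$$

The middle sum is nonnegative for both $v=p$ and $v=|p|$. By (J3), $\Lambda_T(p)=s\Lambda_T(x^*)$ and $\Omega(x^*)=\Omega(w)$. Applying (3.3) first to $(M^\top,p)$ and then to $(M_s,|p|)$, we obtain

$$\begin{aligned}\langle u,Mp\rangle&\le2|\Lambda_{M^\top}(x^*)|+2\langle B_{M_s},|p|\rangle\\&\le2|\Lambda_{M^\top}(x^*)|+4\Lambda_{M_s}(|p|)-2\langle u,M_s|p|\rangle.\end{aligned}$$

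Let $\gamma=\langle u,x^*\rangle$. Since $\sqrt{\gamma(\gamma+\nu\|u\|)}\le\gamma/\lambda+\lambda\nu\|u\|$, Lemma 3.3 and (3.1) give

$$|\Lambda_{M^\top}(x^*)|\le2m^2W,\qquad\big|\Lambda_{M_s}(|p|)\big|\le2m^2(\sqrt6+1)W\le7m^2W.$$

Finally, $|\langle u,M_s|p|\rangle|\le W$ and $\langle u,M(w-p)\rangle\le\lambda\nu\|u\|\le W$. Adding these bounds proves the lemma. □

The theorem is stated without normalization.

**Theorem 3.6.** *Let $M$ be a strongly monotone Z-transformation on a Euclidean Jordan algebra of rank $r$. Let $\kappa=\kappa(M)$, $m=\lceil\log_2(2\kappa)\rceil$ and $k\ge1$. Then, for all $q$ and all $\mu>0$,*

$$\|x^*-x_\mu\|_2\le150\,m^{5/2}\kappa^{3/4}\,\frac{\|q\|_2^{1/2}\,\|q\|_{k+1}^{k-1/2}}{\mu^k}.$$

*In particular, $\Gamma_k(M)\le150\,r^{(k-1)/(4k+4)}\,m^{5/2}\kappa^{3/4}$.*

*Proof.* The inequality is invariant under the scalings of Section 2.2, so we normalize as above. Then $\nu\ge1$. Put $\lambda=70m^3\varepsilon$.

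If $\lambda>1$, Lemma 3.1 gives $\eta^2\le\varepsilon\le70m^3\varepsilon^2$. If $\lambda\le1$, we use $x^*-x_\mu=w+u$ and $\|w\|_M\le\eta+\varepsilon$. Lemmas 3.1 and 3.5 give

$$\eta^2\le\varepsilon^2+35m^2\Big(\varepsilon\eta+\varepsilon^2+\lambda\nu\varepsilon+\frac{m\varepsilon}\lambda\eta^2\Big).$$

The last term contributes $\eta^2/2$, so $\eta^2\le70m^2\varepsilon\eta+4972\,m^5\nu\varepsilon^2$.

In both cases $\eta\le150\,m^{5/2}\sqrt\nu\,\varepsilon$. The first claim follows from $\|x^*-x_\mu\|\le\sqrt\kappa\,\eta$, and the second from $\|q\|_2\le r^{1/2-1/(k+1)}\|q\|_{k+1}$. □

### 3.2 The lower bounds

We now work in $\mathcal S^r$ and drop the normalization and notation of Section 3.1. The first lemma turns an approximate solution of an adjoint equation into a lower bound.

**Lemma 3.7.** *Let $\Pi$ be an orthogonal projection matrix, $v$ and $\phi$ unit vectors, and $X>0$. Suppose that $x,z,E\in\mathcal S^r$ satisfy*

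$$x\succeq0,\quad\Pi x=0,\quad\Pi z\Pi=0,\quad\Pi E\Pi=E,\quad\Pi v=v,\quad zv=\phi,\quad x\phi=X\phi.$$

*Then*

$$|v^\top Ev|\le\Gamma_k(M)\,\|vv^\top-M(x)\|_{k+1}^k\,\big\|M^\top(z)+X^{-1}(\phi v^\top+v\phi^\top)-E\big\|.$$

*Proof.* For $s>0$, put $\bar x=x+s(I-\Pi)$, $\bar y=vv^\top+s^2\Pi$ and $q=\bar y-M(\bar x)$. Then $\bar x$ solves (2.1). Let $h$ be a limit point of $\mu^k(\bar x-x_\mu)$ as $\mu\to\infty$, so that $\|h\|\le\Gamma_k(M)\|q\|_{k+1}^k$.

By (2.2), $y_\mu=M(x_\mu)+q$ satisfies the matrix equation $x_\mu y_\mu=-\mu^{-k}y_\mu^{k+1}$. Multiplying by $\mu^k$ and passing to the limit gives

$$h\bar y+\bar x\,M(h)=\bar y^{k+1}.$$

Multiply this on the left by $\Pi$, and separately by the pseudoinverse $\bar x^\dagger$. We get $\Pi h\Pi=\bar y^k$ and $(I-\Pi)M(h)=-\bar x^\dagger h\bar y$. Hence

$$M(h)=\Pi M(h)\Pi-\bar x^\dagger h\bar y-\bar yh\bar x^\dagger.$$

Taking the inner product with $z$, we find

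$$\big\langle M^\top(z)+\bar x^\dagger z\bar y+\bar yz\bar x^\dagger-E,\ h\big\rangle=-\langle E,\bar y^k\rangle.$$

Since $\|\bar x^\dagger\|_{\rm op}\le1/s$, we have $\bar x^\dagger z\bar y=\phi v^\top/(X+s)+O(s)$. Apply the Cauchy–Schwarz inequality and let $s\to0$. □

Fix an invertible $z\in\mathcal S^r$. Call a matrix $L$ a *link* if, in some orthonormal eigenbasis of $z$, it has at most one nonzero entry in each row and column, and $L_{ij}\ne0$ only when the $i$th and $j$th eigenvalues of $z$ have the same sign. Links are modelled on the jump operators of quantum Markov generators with detailed balance [1, 3], with an indefinite $z$ in place of the invariant state.

**Lemma 3.8.** *Let $\Phi(\xi)=\sum L\xi L^\top$ be a finite sum over links. Then $P=\Phi(z)z^{-1}$ and $Q=\Phi^\top(z)z^{-1}$ are positive semidefinite and commute with $z$. If $A+A^\top=(P+Q)/2$, then*

$$M_0(\xi)=A\xi+\xi A^\top-\Phi(\xi)$$

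*is a monotone Z-transformation with $\|M_0\|\le6\|A\|_{\rm op}$ and $\langle z,M_0(z)\rangle=0$.*

*Proof.* Consider one link, with nonzero entries $l_\alpha$ in positions $(i_\alpha,j_\alpha)$ of a basis in which $z=\operatorname{diag}(\zeta_i)$. Its contributions $P_L$ and $Q_L$ are diagonal. Their nonzero entries are

$$P_\alpha=l_\alpha^2\,\zeta_{j_\alpha}/\zeta_{i_\alpha}\ \text{ in position }i_\alpha,\qquad Q_\alpha=l_\alpha^2\,\zeta_{i_\alpha}/\zeta_{j_\alpha}\ \text{ in position }j_\alpha.\tag{3.4}$$

This proves the first claim. We have $l_\alpha^4=P_\alpha Q_\alpha$ and $2\sqrt{P_\alpha P_\beta}\le P_\alpha+P_\beta$, and the same inequality holds for $Q$. The Cauchy–Schwarz inequality therefore gives

$$|\langle\xi',L\xi L^\top\rangle|=\Big|\sum_{\alpha,\beta}l_\alpha l_\beta\,\xi'_{i_\alpha i_\beta}\xi_{j_\alpha j_\beta}\Big|\le\sqrt{\operatorname{tr}(P_L\xi'^2)\operatorname{tr}(Q_L\xi^2)}.$$

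Summing over links, we get $|\langle\xi',\Phi(\xi)\rangle|^2\le\operatorname{tr}(P\xi'^2)\operatorname{tr}(Q\xi^2)$. This yields both monotonicity and the norm bound.

If $\xi,\xi'\succeq0$ and $\xi\xi'=0$, then $\langle\xi',M_0(\xi)\rangle=-\langle\xi',\Phi(\xi)\rangle\le0$. The last claim follows from $\operatorname{tr}(Pz^2)=\langle z,\Phi(z)\rangle=\operatorname{tr}(Qz^2)$. □

The next lemma supplies the block that is repeated in the construction.

**Lemma 3.9.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $0<\delta\le1/8$, $\tau=c\delta^2$ and $D=\operatorname{diag}(1,-\tau,-1/\tau)$. Then there are a real $3\times3$ matrix $G$ and nonzero vectors $f,g$ such that $G+G^\top$ is diagonal and*

$$\|G\|_{\rm op}\le1+\delta,\qquad Gf=f,\qquad G^\top D+DG=\pm gg^\top,\qquad g^\top f=g^\top Dg=f^\top Df=0.$$

*Proof.* For $s\in[1/2,2]$, let $g=\big(\sqrt2,\sqrt{2s\tau},\sqrt{2\tau(1-s\tau^2)}\big)^\top$. Then $g^\top Dg=0$. Define

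$$\hat G_{ii}=\frac{g_i^2}{2D_{ii}},\qquad\hat G_{ij}=\frac{g_ig_j}{D_{ii}-D_{jj}}\quad(i\ne j).$$

Then $\hat G+\hat G^\top$ is diagonal and $\hat G^\top D+D\hat G=gg^\top$. Moreover, $\hat G=\operatorname{diag}(1,-s,0)+O(\sqrt\tau)$ uniformly in $s$.

For small $\tau$, the matrix $\hat G$ thus has simple real eigenvalues $1+O(\sqrt\tau)$ and $-s+O(\sqrt\tau)$, which depend continuously on $s$. By the intermediate value theorem, they equal $\nu$ and $-\nu$ for some $s$. Both $s$ and $\nu$ are then $1+O(\sqrt\tau)$.

The corresponding eigenvectors $f_+$ and $f_-$ satisfy

$$(g^\top f_+)(g^\top f_-)=f_+^\top(\hat G^\top D+D\hat G)f_-=0.$$

Choose the sign so that $f=f_\pm$ is orthogonal to $g$. Put $G=\pm\hat G/\nu$ and replace $g$ by $g/\sqrt\nu$. Then $2f^\top Df=\pm(g^\top f)^2=0$, and $\|G\|_{\rm op}=1+O(\sqrt\tau)\le1+\delta$ if $c$ is small enough. □

**Lemma 3.10.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/8$ and $\rho=(1-2\delta-2\delta^2)^{-1/2}$. Let $n,N\ge1$ be integers, let $X\ge8$, $R\ge\rho^n$ and $0<a\le1$, and put $Y=X(1+\delta)^{-n}$. Suppose that*

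$$aY\rho^n\le1,\qquad N^{\frac1{k+1}-\frac12}\,Y\big(R^{-1}+a\rho^{2n}R\big)\le2.\tag{3.5}$$

*Then there is a strongly monotone Z-transformation $M$ on $\mathcal S^{6n+3+5N}$ with*

$$\kappa(M)\le\frac{\delta^{-C_0}}a,\qquad\Gamma_k(M)\ge\delta^{C_0k}\Big(aR+\frac1{XR}\Big)^{-1}.$$

*Proof.* We write $\alpha\lesssim\beta$ if $\alpha\le\delta^{-C}\beta$ for an absolute constant $C$. Direct calculation gives

$$\rho^2<2,\qquad\ln\rho\ge\delta,\qquad1-6\delta^2\le(1+\delta)^2\rho^{-2}\le1-5\delta^2.\tag{3.6}$$

Take $D,G,f,g$ from Lemma 3.9, and put $b=2/\tau\lesssim1$ and $\Sigma=\operatorname{diag}(1,-1,-1)$. Scale $f$ so that $\phi=|D|^{1/2}f$ is a unit vector, and let $v=\Sigma\phi$. Then $v^\top\phi=v^\top\Sigma v=0$.

*Step 1: the blocks.* Split $\mathbb R^{6n+3+5N}$ into *chain blocks* $j=-n,\dots,n$ of order $3$, $N$ *reservoirs* of order $3$, and $N$ *hubs* of order $2$. Let $z$ be block diagonal, with

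$$z_j=b^{-1}\rho^jD\ \ (j<0),\qquad z_0=\Sigma,\qquad z_j=b\rho^jD\ \ (j>0),$$

$$z_{\rm res}=RN^{-1/2}D,\qquad z_{\rm hub}=RN^{-1/2}\sigma,\qquad\sigma=\operatorname{diag}(1,-1).$$

Then $\|z\|\lesssim R$. Put $\omega=(b\rho^nR)^{-1}$, $t_0=-1/X$, and $t_j=\delta\operatorname{sign}j$ for $j\ne0$. Define

$$A_j=\tfrac12(I+t_jG)\ \ (j\ne0),\qquad A_0=\tfrac12I-\tfrac1{2X}(\phi\phi^\top+vv^\top)+\tfrac14\phi v^\top,\qquad A_{\rm res}=\tfrac{\omega^2}8I.$$

We will choose links so that the matrices $P$ and $Q$ of Lemma 3.8 have the blocks

$$Q_j=I,\qquad P_j=2(A_j+A_j^\top)-I,\qquad P_{\rm res}=Q_{\rm res}=\tfrac{\omega^2}4I.\tag{3.7}$$

Each $P_j$ commutes with $z_j$. For $j=0$, this is because $\Sigma$ interchanges $\phi$ and $v$. Moreover, $P_0\succeq I/4$, and $P_j\succeq\rho^{-2}I\succeq I/4$ for $j\ne0$.

*Step 2: the links.* Each link maps one block into another and vanishes elsewhere. There are four families, and their contributions are computed from (3.4).

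(a) For $-n<j\le n$, link block $j-1$ to block $j$ by $L_j=(z_{j-1}z_j^{-1})^{1/2}$. This contributes $I$ to $Q_{j-1}$ and $(z_{j-1}z_j^{-1})^2$ to $P_j$. The latter equals $\rho^{-2}I$ for $j\ne0,1$, and is at most $I/4$ for $j=0,1$.

(b) Link each reservoir to block $-n$ by $(\omega/(4\sqrt N))^{1/2}I$. This supplies $Q_{\rm res}$, and contributes $I/4$ in total to $P_{-n}$.

(c) For each coordinate vector of block $n$, with $z$-eigenvalue $\zeta$, and each hub, add a rank-one link from that vector to the hub coordinate of the same sign. Its squared coefficient is $|\zeta|/(R\sqrt N)$. These links supply $Q_n=I$, and each contributes $\zeta^2/R^2$ to a diagonal entry of $P$ on its hub.

(d) On each chain block and reservoir, the part of $P$ still missing from (3.7) is positive semidefinite and commutes with $z$. Take a common orthonormal eigenbasis. For a basis vector with missing amount $p$ and $z$-eigenvalue $\zeta$, add a rank-one link to it from the coordinate of the same sign in each hub. Its squared coefficient is $p|\zeta|/(R\sqrt N)$. These $N$ links supply the amount $p$, and each contributes $p\zeta^2/R^2$ to a diagonal entry of $Q$ on its hub.

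Now (3.7) holds. The blocks $P_{\rm hub}$ and $Q_{\rm hub}$ are diagonal and are the same for all hubs. Their norms are $\lesssim\|z\|^2/R^2\lesssim1$. Write $Q_{\rm hub}-P_{\rm hub}=2\theta_0I+2\theta_1\sigma$, and set

$$A_{\rm hub}=\frac14(P_{\rm hub}+Q_{\rm hub})+\frac{\theta_1}2\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The resulting block diagonal matrix $A$ satisfies $A+A^\top=(P+Q)/2$ and $\|A\|_{\rm op}\lesssim1$. By Lemma 3.8, $M(\xi)=M_0(\xi)+a\xi$ is a strongly monotone Z-transformation with $\kappa(M)\lesssim1/a$.

*Step 3: the adjoint equation.* The matrix $M_0^\top(z)=A^\top z+zA-Qz$ is block diagonal. It vanishes on the reservoirs. By Lemma 3.9, it is a multiple of $gg^\top$ on each chain block $j\ne0$. On block $0$ and on each hub it equals, respectively,

$$\tfrac12vv^\top-X^{-1}(\phi v^\top+v\phi^\top)\qquad\text{and}\qquad-\theta_0z_{\rm hub}-\theta_1RN^{-1/2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

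The identity $\langle z,M_0(z)\rangle=0$ thus reads $-2/X-2\theta_0R^2=0$. Hence $\theta_0=-1/(XR^2)$.

From now on, regard $v$ and $\phi$ as vectors in block $0$ when they occur in matrices of full order. Let $\Pi$ project onto the span of $v$, the copies of $g$ in the blocks $j\ne0$, and the copies of $(1,1)^\top$ in the hubs. Then $\Pi z\Pi=0$ and $zv=\phi$.

Let $E$ collect the rank-one terms of $M_0^\top(z)$ displayed above along these vectors. Then $\Pi E\Pi=E$, $v^\top Ev=1/2$, and

$$\big\|M^\top(z)+X^{-1}(\phi v^\top+v\phi^\top)-E\big\|\le a\|z\|+\frac{\sqrt2}{XR}\lesssim aR+\frac1{XR}.\tag{3.8}$$

*Step 4: the matrix $x$.* Define $\pi_{-n},\dots,\pi_n$ by $\pi_0=X$ and $\pi_{j-1}=(1+t_j)\pi_j$. Then $0<\pi_j\le2X(1+\delta)^{-|j|}$. Let $x$ be block diagonal, with

$$x_j=\pi_j|z_j|^{-1/2}\phi\phi^\top|z_j|^{-1/2},\qquad x_{\rm res}=\frac{4(1-\delta)}{\omega\sqrt N}\,x_{-n},\qquad x_{\rm hub}=0.$$

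For $j\ne0$, the block $x_j$ is a positive multiple of $ff^\top$. Hence $x\succeq0$, $\Pi x=0$ and $x\phi=X\phi$.

Since $Gf=f$ and $A_0\phi=\frac12(1+t_0)\phi$, we have $A_jx_j+x_jA_j^\top=(1+t_j)x_j$ for every $j$. For $j>-n$ this equals $L_jx_{j-1}L_j^\top$, and for $j=-n$ it equals the contribution of the links (b) to $\Phi(x)$. The links (d) contribute nothing, because $x_{\rm hub}=0$. So $M_0(x)$ vanishes on all chain blocks.

On each reservoir, $M_0(x)$ equals $\frac{\omega^2}4x_{\rm res}$. On each hub, only the links (c) contribute. In both cases the block has norm $\lesssim Y/(R\sqrt N)$. By (3.6),

$$\sum_j\|x_j\|\lesssim X\sum_j(1+\delta)^{-|j|}\rho^{-j}\lesssim Y\rho^n,\qquad\|x_{\rm res}\|\lesssim N^{-1/2}Y\rho^{2n}R.$$

Repeating a block $N$ times multiplies its $(k+1)$-norm by $N^{1/(k+1)}$. Therefore (3.5) gives

$$\|vv^\top-M(x)\|_{k+1}\lesssim1+aY\rho^n+N^{\frac1{k+1}-\frac12}Y\big(R^{-1}+a\rho^{2n}R\big)\le4.$$

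This estimate, (3.8) and Lemma 3.7 complete the proof. □

**Theorem 3.11.** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $k\ge1$ and $\kappa\ge\kappa_0$. Each statement below holds for some strongly monotone Z-transformation $M$ on $\mathcal S^r$ with $\kappa(M)\le\kappa$.*

(i) *$r\le2\ln^2\kappa$ and $\Gamma_k(M)\ge\kappa^{3/4}(\ln\kappa)^{-Ck}$.*

(ii) *$r=14$ and $\Gamma_k(M)\ge C^{-k}\kappa^{2/3}$.*

(iii) *Provided that $k>1$: $r\le14+5\kappa^{2(k+1)/(k-1)}$ and $\Gamma_k(M)\ge C^{-k}\kappa$.*

*Proof.* We apply Lemma 3.10 three times. In each case, the conditions $\delta\le1/8$, $n\ge1$, $X\ge8$, $R\ge\rho^n$ and $a\le1$ hold once $\kappa_0$ is large.

(i) Let $\delta=1/\ln\kappa$, and let $n$ be the largest integer with $\delta^{-C_0}\rho^{4n}\le\kappa$. Take

$$N=1,\qquad R=\rho^n,\qquad X=R(1+\delta)^n,\qquad a=R^{-4}.$$

Then $Y=R$, and (3.5) holds. By (3.6), $n\le1/(4\delta^2)$, so $r=6n+8\le2\ln^2\kappa$. Also, $X/R^2\ge(1-6\delta^2)^{n/2}$ is bounded below by a positive absolute constant. Hence $aR+1/(XR)=O(R^{-3})$. The maximality of $n$ gives $R^4\ge\delta^{C_0}\kappa/4$, and (i) follows.

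For the other two parts, take $\delta=1/8$, $n=1$ and $a=8^{C_0}/\kappa$.

(ii) With $N=1$ and $X=R=a^{-1/3}$, condition (3.5) holds and $aR+1/(XR)=2a^{2/3}$.

(iii) Take $R=\rho$, $X=1/(2a)$ and $N=\lceil a^{-2(k+1)/(k-1)}\rceil$. Then $N^{1/(k+1)-1/2}\le a$, so (3.5) holds, and $aR+1/(XR)\le4a$. □

**Corollary 3.12.** *Fix $k\ge1$. Consider bounds $\Gamma_k(M)\le p(r)\,\kappa(M)^\theta$ that hold for all strongly monotone Z-transformations on all Euclidean Jordan algebras, where $r$ is the rank.*

(i) *If $p$ may be any polynomial, the infimum of the admissible $\theta$ is $3/4$.*

(ii) *If $p$ must be constant, the infimum is $3/4$ for $k=1$ and $1$ for $k>1$.*

*Proof.* The upper bounds are Theorem 3.6 and $\Gamma_k(M)\le\kappa(M)$. The lower bounds are parts (i) and (iii) of Theorem 3.11. □

**Remark 3.13.** The proof of Lemma 3.7 uses only strictly complementary problems and the limit $\mu\to\infty$. The lower bounds therefore persist if one assumes strict complementarity or asks for an error bound only for large $\mu$. The algebras $\mathcal S^r$ are simple, so the examples satisfy all the hypotheses of [14].

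## 4 Conclusion

For $k\ge1$, we have determined the optimal exponent of the condition number in the error bound of [14], both for constants independent of the rank and for constants polynomial in the rank. The first question has answer $3/4$ for $k=1$ and $1$ for $k>1$. The second has answer $3/4$.

Two questions remain open. On the fixed algebra $\mathcal S^{14}$, our results place the exponent between $2/3$ and $3/4$ without deciding it. We have also not treated $0<k<1$, where the inequality $y^k\preceq y$ used in Lemma 3.1 fails.
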